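\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F_S}
\newcommand{\R}{\mathbb R}

\title{Sharp Growth Exponents of Feasible State Constraints for Unknown Lipschitz Pure-Feedback Systems With Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the state constraints of an unknown pure-feedback system must widen as its input delay $\tau$ grows. The plant has order $n$, its partial derivatives obey known global bounds, its initial state and disturbances are bounded, the delay is known, and the state is measured exactly. Let $\rho$ be the largest open-loop growth rate that the derivative bounds allow. For a known plant, constraints of order $e^{\rho\tau}$ suffice. For an unknown plant, we prove that the smallest constraint on the $i$th state that a deterministic causal controller can keep, with all states uniformly bounded, is
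\[
\exp\big((2^i+n+1-i+o(1))\rho\tau\big),\qquad \tau\to\infty .
\]
The corresponding exponent for the input is $2^{n+1}$. More generally, we find all the exponents when the unknown nonlinearity depends on any prescribed set of variables that includes the output. The lower bounds hold without disturbances and without any tracking requirement. One controller attains all the exponents simultaneously. It works for every delay, uses no Pad\'e approximation, and tracks a reference known in advance, up to any fixed tolerance plus a disturbance term whose order is unavoidable.
\end{abstract}

\section{Introduction}
Backstepping \cite{KKK} gave adaptive control a systematic way to treat triangular nonlinear systems. Together with neural or fuzzy approximators, it also covers pure-feedback systems, whose unknown nonlinearities need not be affine in the next state or in the input \cite{GW}.

State constraints are commonly enforced by barrier Lyapunov functions \cite{TGT,LT}. Designs for full state constraints usually come with a feasibility check, which asks whether the constraints leave enough room for the virtual controls. Such a check is a sufficient condition for one design. It does not say which constraints can be kept by some controller.

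Input delay has been handled by Pad\'e approximation \cite{Li} and by predictor feedback \cite{Krstic}. Predictors stabilize known globally Lipschitz strict-feedback systems under arbitrarily long delays \cite{KK}. Safety under input delay has been studied with model-based predictions in \cite{Kiss}, and for linear plants with unknown parameters in \cite{Zhao}. For unknown nonlinearities, \cite{Berger} obtains a corrected prescribed performance bound when the delays are sufficiently small. Wu and Wang \cite{WW} considered unknown pure-feedback dynamics, full state constraints and input delay together. Their analysis concerns a first-order Pad\'e model, and their feasibility check does not involve the delay.

Limits that apply to every controller are known mainly in discrete time. Xie and Guo \cite{XG} found the critical Lipschitz constant $3/2+\sqrt2$ for stabilizing an unknown scalar map, and \cite{Guo} surveys related limits, including those caused by sampling. For unknown linear systems, \cite{CH} proved that the cost of learning can be exponential in the dimension. Recently, \cite{Ho} computed the exact worst-case state peak for a scalar linear plant with an unknown pole and no delay. For the problem of \cite{WW}, we know of no published lower bound on the constraints beyond the free response of the plant during the first delay interval.

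We determine the exponential growth rate of every constraint in this problem, for plants with known global derivative bounds. The free response has order $e^{\rho\tau}$, and this is the correct order when the plant is known. When it is unknown, the exponent $1$ becomes $n+2$ for the output, $2^n+1$ for the last state, and $2^{n+1}$ for the input. The reason is as follows. Time spent in an unexplored range of a variable produces an error that grows for a whole delay interval, so that range must be crossed quickly. A quick crossing drives the next uncertain variable much farther out. That larger range must therefore have been explored one delay earlier, and more quickly still. We prove that no controller avoids this cascade, and we construct one that follows it.

Several ingredients come from earlier work. Changing an unknown function outside the range visited so far is the adversary's device in \cite{XG}. Selecting a model that fits the past data is standard in supervisory and set-membership control \cite{Morse,HLDY}. The tracking stage combines prediction \cite{Krstic,KK} with linear domination \cite{Tsinias}, and Lemma~\ref{interp} is an inequality of Landau--Kolmogorov type.

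Section 2 states the problem. Section 3 constructs the controller. Section 4 proves the upper bound and the matching lower bound. Section 5 gives an example, and Section 6 concludes.

\section{Problem Statement and Preliminaries}
Consider the system of \cite{WW},
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t),\qquad i=1,\dots,n-1,\\
\dot x_n=f_n(\bar x_n,u(t-\tau))+d_n(t),\\
y=x_1,
\end{array}\right.
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$, $x=\bar x_n$, $\tau>0$, and $u(t)=0$ for $t<0$. Put $x_{n+1}(t)=u(t-\tau)$ and $X=(x,x_{n+1})$, so that $\dot x=f(X)+d$. We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, $\mathbf e_n$ for the last unit vector of $\R^n$, and $v_+=\max\{v,0\}$.

The prior knowledge consists of the following \emph{data}.
\begin{itemize}
\item A set $S=\{s_1<\dots<s_m\}\subseteq\{1,\dots,n+1\}$ with $s_1=1$. It lists the variables on which the unknown part of $f$ may depend.
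\item Numbers $g_0>0$ and $a_{il}\ge0$, for $i\le n$ and $l\le n+1$. They satisfy $a_{il}=0$ for $l>i+1$, $a_{i,i+1}>g_0$, and $a_{nl}>0$ for $l\in S$.
\end{itemize}

\begin{assumption}\label{A1}
The map $f$ belongs to the class $\F$ of smooth maps with $|f(0)|\le1$ that satisfy, on $\R^{n+1}$,
\[
\Big|\frac{\partial f_i}{\partial x_l}\Big|\le a_{il},\qquad
\frac{\partial f_i}{\partial x_{i+1}}\ge g_0,\qquad
\frac{\partial f_i}{\partial x_l}=a_{il}\quad\text{if } l\notin S .
\]
\end{assumption}
\begin{assumption}\label{A2}
The reference $y_d$ is continuously differentiable and known in advance, with $|y_d|\le1$ and $|\dot y_d|\le1$.
\end{assumption}
\begin{assumption}\label{A3}
$|x(0)|\le1$, and $d$ is measurable with $d_M:=\|d\|_\infty\le1$. The value of $d_M$ is unknown.
\end{assumption}

The fully unknown pure-feedback plant corresponds to $S=\{1,\dots,n+1\}$. In general, the difference of two members of $\F$ is Lipschitz and depends only on the variables in $S$. The common bound $1$ is a choice of units. Some growth restriction on $f$ is needed, since otherwise the state may escape before the input arrives.

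A \emph{controller} is any deterministic rule that computes $u(t)$ from $x|_{[0,t]}$ and produces measurable, locally bounded inputs. It may use the data, $\tau$ and $y_d$. No continuity or memory restriction is imposed. The closed loop has a unique solution by the method of steps. A vector
\[
(k_{c1},\dots,k_{cn},k_{c,n+1})\in(0,\infty)^n\times(0,\infty]
\]
is \emph{feasible} if one controller guarantees $|x_i(t)|\le k_{ci}$ for all $t\ge0$ and $i\le n+1$, for every $f$, $x(0)$ and $d$ allowed above. The choice $k_{c,n+1}=\infty$ leaves the input unconstrained. Our objective is to find the smallest feasible constraints.

The matrix $A=(a_{il})_{i,l\le n}$ is nonnegative and irreducible. Let $\rho>0$ be its Perron root. With $s_{m+1}=\infty$, define
\begin{align}
\nu_1&=1,\qquad \nu_{r+1}=(s_{r+1}-s_r+1)\nu_r+1 &&(1\le r<m),\label{nu}\\
\kappa_i&=m+1-r+(i-s_r+1)\nu_r &&(s_r\le i<s_{r+1}).\label{kappa}
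\end{align}
These definitions give
\begin{equation}\label{ident}
\kappa_1=m+1,\qquad \kappa_{s_r}-\nu_r=m+1-r,\qquad
\kappa_{i+1}-\kappa_i=\nu_r\quad(s_r\le i<s_{r+1}).
\end{equation}
For the fully unknown plant, $\nu_r=2^r-1$ and $\kappa_i=2^i+n+1-i$.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on the data and on the tolerance $\varepsilon$ or the rate $\alpha$ under discussion. In particular, they never depend on $\tau$. We begin with two standard lemmas.

\begin{lemma}\label{comp}
(i) Let $F\in\F$, $\dot x=F(x,w)+\Delta$ and $\dot{\hat x}=F(\hat x,w)+\hat\Delta$, with the same input $w$. Then, for $t\ge t'$,
\[
|x(t)-\hat x(t)|\le Ce^{\rho(t-t')}|x(t')-\hat x(t')|
+C\int_{t'}^te^{\rho(t-\sigma)}|\Delta-\hat\Delta|\,d\sigma .
\]
(ii) Let $A'$ be nonnegative and irreducible with Perron root $\rho'$. Let $\Pi(t)$ be bounded and measurable with $\Pi(t)\ge A'$ entrywise. Then its transition matrix $\Phi(t,\sigma)$ is nonnegative for $t\ge\sigma$. For $t-\sigma\ge1$, every entry is at least $c'e^{\rho'(t-\sigma)}$, where $c'>0$ depends only on $A'$.
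\end{lemma}
\begin{proof}
In (i), the difference solves a linear equation whose matrix is bounded by $A$ entrywise in absolute value. By the Peano--Baker series, its transition matrix is bounded in the same sense by $e^{A(t-\sigma)}$. In (ii), that series gives $\Phi(t,\sigma)\ge e^{A'(t-\sigma)}$. By the Perron--Frobenius theorem, $e^{-\rho t}e^{At}$ is positive for $t>0$ and tends to a positive matrix. The same holds for $A'$.
\end{proof}

\begin{lemma}\label{fb}
Let $\varepsilon\in(0,1]$. There are gains $\beta_1,\dots,\beta_n>0$, depending only on the data and $\varepsilon$, with the following property. Define $z=z(\hat x,t)\in\R^n$ by $z_1=\hat x_1-y_d(t)$ and $z_{i+1}=\hat x_{i+1}+\beta_iz_i$. For every $F\in\F$, the solutions of $\dot{\hat x}=F(\hat x,-\beta_nz_n)$ satisfy
\[
|z(t)|_2\le e^{-(t-t')/2}|z(t')|_2+\varepsilon/8,\qquad t\ge t'.
\]
\end{lemma}
\begin{proof}
Put $z_{n+1}=0$. The mean value theorem gives $\dot z_i=-g_i\beta_iz_i+\Delta_i$, where $g_0\le g_i\le a_{i,i+1}$ and
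\[
\Delta_i=g_iz_{i+1}+F_i(\hat x_1,\dots,\hat x_i,0)+\beta_{i-1}\dot z_{i-1}.
\]
For $i=1$ the last term is replaced by $-\dot y_d$. By induction, $|\Delta_i|\le C_i(1+|z|_2)$, where $C_i$ depends only on the data and $\beta_1,\dots,\beta_{i-1}$. By Young's inequality, the gains can be chosen successively so that
\[
z_i\dot z_i\le-z_i^2+\frac{|z|_2^2+(\varepsilon/8)^2}{2n}.
\]
Summing gives $\frac{d}{dt}|z|_2^2\le-|z|_2^2+(\varepsilon/8)^2$.
\end{proof}

\section{Controller Design}
The controller performs $m$ experiments, separated by one delay each, and then tracks the reference. The experiments explore the variables $x_{s_m},\dots,x_{s_1}$ in this order. Each is planned with the model obtained from the previous ones. The next lemma supplies a model trajectory that nearly fills a large box and then decays rapidly.

\begin{lemma}\label{probe}
There is $D\ge2$, depending only on the data, with the following property. Let $F\in\F$ and $j\in S$. Let $R_j,\dots,R_{n+2}>0$ have ratios $K_l=R_{l+1}/R_l$ with $K_j\ge D$ and $K_{l+1}\ge DK_l$. Then there is a locally Lipschitz curve $\xi:[0,\infty)\to\R^{n+1}$ with
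\begin{equation}\label{xi}
\xi(0)=0,\qquad \xi_l\equiv0\quad(l<j),\qquad \dot\xi_l=F_l(\xi)-F_l(0)\quad(j\le l\le n),
\end{equation}
that has these two properties, where $S_j=\{l\in S:l\ge j\}$.
\begin{enumerate}
\item[(a)] $|\xi_l(t)|\le DR_le^{-K_jt/D}$ for $j\le l\le n+1$ and $t\ge0$.
\item[(b)] For any numbers $v_l$ with $|v_l|\le R_l$, $l\in S_j$, there is $t\in[0,1)$ such that
\[
\max_{l\in S_j}|\xi_l(t)-v_l|\le D\max_{q\in S_j}R_q/K_q .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta\in(0,1/4]$ be small, and suppose that $K_j\ge\theta^{-6}$ and $K_{l+1}\ge\theta^{-6}K_l$. In this proof $C$ is independent of $\theta$. Choose a $1$-periodic Lipschitz function $\psi$ that has range $[-1,1]$, vanishes on $[\theta^2,1]$, and satisfies $|\psi'|\le4\theta^{-2}$. Put
\[
\omega_l=\theta^4K_l,\qquad \gamma_l=K_l/\theta,\qquad
\lambda(t)=e^{-\omega_jt},\qquad b_l(t)=R_l\lambda(t)\psi(\omega_lt).
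\]
Introduce the errors
\[
w_j=\xi_j-b_j,\qquad w_{l+1}=\xi_{l+1}-b_{l+1}+\gamma_lw_l\quad(j\le l\le n),
\]
and define $\xi_{n+1}$ by $w_{n+1}=0$. Then \eqref{xi} is a globally Lipschitz differential equation, and all errors vanish at $t=0$. We claim that
\begin{equation}\label{wb}
|w_l|\le\theta^2R_l\lambda\qquad(j\le l\le n).
\end{equation}

Consider an initial time interval on which \eqref{wb} holds. There,
\begin{equation}\label{xb}
|\xi_l-b_l|\le(\theta^2+\theta)R_l\lambda\le R_l\lambda/2\qquad(j\le l\le n+1).
\end{equation}
For $j\le l\le n$ we therefore have $|\dot\xi_l|\le CR_{l+1}\lambda$, and also $|\dot b_l|\le5\theta^2R_{l+1}\lambda$. Since $\gamma_{l-1}R_l\le\theta^5R_{l+1}$ for $l>j$, induction on $l$ gives
\[
|\dot w_l|\le CR_{l+1}\lambda,\qquad |\gamma_{l-1}\dot w_{l-1}|\le C\theta^5R_{l+1}\lambda .
\]
By the mean value theorem, $|\dot\xi_l-g_l\xi_{l+1}|\le CR_l\lambda\le C\theta^6R_{l+1}\lambda$, with $g_l(t)\in[g_0,a_{l,l+1}]$. Substituting $\xi_{l+1}=w_{l+1}+b_{l+1}-\gamma_lw_l$, we obtain
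\[
|\dot w_l+g_l\gamma_lw_l|\le CR_{l+1}\lambda\,\big(|\psi(\omega_{l+1}t)|+\theta^2\big).
\]
Let $\bar\gamma_l=g_0\gamma_l/2$. For small $\theta$ we have $\omega_j\le\bar\gamma_l\le\omega_{l+1}$. In particular, the integral of $|\psi(\omega_{l+1}t)|$ over an interval of length $1/\bar\gamma_l$ is at most $2\theta^2/\bar\gamma_l$. Hence
\[
|w_l(t)|\le CR_{l+1}\lambda(t)\int_0^te^{-\bar\gamma_l(t-\sigma)}\big(|\psi(\omega_{l+1}\sigma)|+\theta^2\big)d\sigma
\le C\theta^3R_l\lambda(t).
\]
Fix $\theta$ so small that also $C\theta<1$. By continuity, \eqref{wb} and \eqref{xb} then hold for all $t$. This proves (a) for large $D$.

On $[0,2/\omega_j]\subset[0,1)$ we have $\lambda\ge e^{-2}$. By \eqref{xb}, on every subinterval of length $1/\omega_l$ the function $\xi_l$ takes all values in $[-R_l/15,R_l/15]$. Suppose that $|v_l|\le R_l/15$. Go through $l\in S_j$ in increasing order, each time waiting until $\xi_l=v_l$. The total wait is at most $\sum_{l\ge j}1/\omega_l\le2/\omega_j$. If $q$ follows $l$ in $S_j$, the wait remaining after $\xi_l$ has been matched is at most $2/\omega_q$. During that time $\xi_l$ moves by at most
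\[
CR_{l+1}/\omega_q\le C\theta^{-4}R_q/K_q .
\]
Applying the construction to the radii $15R_l$ and enlarging $D$ proves the lemma.
\end{proof}

\textbf{Step $0$ (parameters and model selection).} Fix $\varepsilon\in(0,1]$ and a design constant $H\ge1$. Put
\begin{equation}\label{par}
\Lambda=e^{\rho\tau},\qquad \Gamma=H\Lambda,\qquad
R_l=D^{l^2}\Gamma^{\kappa_l}\quad(l\le n+2),\qquad E_r=\Gamma^{m+1-r}\quad(r\le m+1).
\end{equation}
By \eqref{ident}, $K_l=D^{2l+1}\Gamma^{\nu_r}$ for $s_r\le l<s_{r+1}$. These ratios satisfy the hypothesis of Lemma~\ref{probe}, and
\begin{equation}\label{scales}
R_{s_r}/K_{s_r}\le CE_r,\qquad R_1\ge H\Lambda E_1 .
\end{equation}
Let $Q=\{X:|x_l|\le2D^{m+1}R_l,\ l\le n+1\}$ and $\delta=\varepsilon/\Gamma$. By the Arzel\`a--Ascoli theorem, there is a finite list of models in $\F$ such that every member of $\F$ is within $\delta$ of a listed model, uniformly on $Q$.

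To \emph{select a model at time $t$} means to take the first listed $F$ that minimizes
\[
\operatorname*{ess\,sup}\{|\dot x(\sigma)-F(X(\sigma))|:\ 0\le\sigma\le t,\ X(\sigma)\in Q\}.
\]
This quantity is determined by the past trajectory, and is taken to be zero if the set of times is null. For a listed model near $f$ it is at most $d_M+\delta$. Thus the selected model satisfies
\begin{equation}\label{fit}
|\dot x-F(X)|\le d_M+\delta,\qquad |F(X)-f(X)|\le3
\end{equation}
at almost every earlier time at which $X\in Q$.

\textbf{Steps $1$ to $m$ (experiments).} Put $T_m=\tau$ and $T_{r-1}=T_r+1+\tau$. For $r=m,\dots,1$, select a model $F$ at time $T_r-\tau$. Let $\xi$ be the curve of Lemma~\ref{probe} for this model, for $j=s_r$, and for the radii $D^rR_l$. Command
\[
x_{n+1}(T_r+t)=\xi_{n+1}(t)\quad(0\le t<1),\qquad
x_{n+1}=0\quad\text{on }[T_r+1,T_{r-1}).
\]
Since $u(t)=x_{n+1}(t+\tau)$, this rule is causal.

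\textbf{Step $m+1$ (tracking).} For $T=T_0,T_0+1,T_0+2,\dots$, select a model $F$ at time $T-\tau$ and solve
\begin{equation}\label{pred}
\dot{\hat x}=F(\hat x,x_{n+1}),\qquad \hat x(T-\tau)=x(T-\tau)
\end{equation}
on $[T-\tau,T+1]$. Before time $T$, use the input that has already been commanded. On $[T,T+1)$, use $x_{n+1}(t)=-\beta_nz_n(\hat x(t),t)$ from Lemma~\ref{fb}, and command this input to the plant.

\section{Stability Analysis and Feasibility Check}
We first bound the closed-loop signals. We then show that no controller improves any of the exponents.

\subsection{Constraints that can be kept}
\begin{theorem}\label{upper}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\varepsilon\in(0,1]$. There are $H$ and $C_\varepsilon$, depending only on the data and $\varepsilon$, such that for every $\tau>0$ the controller of Section 3 guarantees
\begin{gather}
|x_i(t)|\le C_\varepsilon e^{\kappa_i\rho\tau}\qquad(t\ge0,\ 1\le i\le n+1),\label{ub}\\
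\limsup_{t\to\infty}|y(t)-y_d(t)|\le\varepsilon+C_\varepsilon e^{\rho\tau}d_M .\label{tr}
\end{gather}
If $f$ is known, the tracking step alone achieves the same bounds with every $\kappa_i$ replaced by $1$.
\end{theorem}
\begin{proof}
The constants $C$ below are independent of $H$, which is chosen last.

\emph{The experiments.} For $1\le r\le m+1$, let
\[
Q_r=\{X:\ x_{s_q}=0\ \ (q<r),\quad |x_{s_q}|\le D^rR_{s_q}\ \ (r\le q\le m)\}.
\]
We prove the following statement by downward induction on $r$.
\begin{quote}
$(\mathrm I_r)$: $|x(T_{r-1}-\tau)|\le CE_r$, and every model $F$ selected at or after time $T_{r-1}-\tau$ satisfies $|F-f|\le CE_r$ on $Q_r$.
\end{quote}
Statement $(\mathrm I_{m+1})$ holds because $|x(0)|\le1$ and $F-f=F(0)-f(0)$ on $Q_{m+1}$.

Assume $(\mathrm I_{r+1})$. The plant input is zero on $[T_r-\tau,T_r)$. Comparing $x$ with the zero function in Lemma~\ref{comp}(i) gives $|x|\le C\Lambda E_{r+1}\le CE_r$ there.

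Let $F$ and $\xi$ be the model and curve used at $T_r$, and put $j=s_r$. By Lemma~\ref{probe}(a), setting the $j$th coordinate of $\xi(t)$ to zero gives a point of $Q_{r+1}$. Hence
\[
|F(\xi)-f(\xi)|\le C(E_{r+1}+|\xi_j|).
\]
For $l<j$ we have $\dot\xi_l=0$ and, by triangularity, $|f_l(\xi)|\le1+C|\xi_j|$. So $(\xi_1,\dots,\xi_n)$ solves the plant equation with input $\xi_{n+1}$, up to a residual of at most $C(E_{r+1}+|\xi_j|)$. By Lemma~\ref{probe}(a) and \eqref{scales}, the integral of this residual over $[0,1]$ is at most $CE_r$. Lemma~\ref{comp}(i) yields
\begin{equation}\label{close}
|X(T_r+t)-\xi(t)|\le CE_r\qquad(0\le t<1).
\end{equation}
Since $E_r\le R_1/H$, we have $X\in Q$ on $[T_r-\tau,T_r+1)$ for large $H$. Also $|\xi(1)|\le C\Gamma^{\kappa_{n+1}}e^{-\Gamma}\le C$. Thus $|x(T_r+1)|\le CE_r$, which is the first part of $(\mathrm I_r)$.

Let $F'$ be selected at or after time $T_r+1$. By \eqref{fit} and continuity, $|F'-f|\le3$ at every point $X(T_r+t)$ with $0\le t<1$. By Lemma~\ref{probe}(b), \eqref{scales} and \eqref{close}, every point of $Q_r$ is within $CE_r$ of such a point in the coordinates from $S$. The map $F'-f$ is Lipschitz and depends only on those coordinates. This proves $(\mathrm I_r)$.

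\emph{Boundedness during tracking.} Put $W=\Lambda E_1\le R_1/H$ and $\zeta(t)=|z(x(t),t)|_2$. By $(\mathrm I_1)$, every model used for tracking satisfies
\begin{equation}\label{acc}
|F(X)-f(X)|\le CE_1\qquad\text{for }|X|\le R_1 .
\end{equation}
Moreover, $|X|\le CW$ on $[T_0-\tau,T_0)$ and $\zeta(T_0)\le CW$.

Let $T$ be one of the times in Step $m+1$. Suppose that $|X|\le R_1$ on $[T_0-\tau,T)$ and that $\zeta(T)\le C_*W$, where $C_*\ge1$ is fixed below. Using \eqref{acc} along $X$, Lemma~\ref{comp}(i) gives $|x(T)-\hat x(T)|\le CW$. By Lemma~\ref{fb},
\[
|z(\hat x(t),t)|_2\le e^{-(t-T)/2}\zeta(T)+CW\qquad(T\le t\le T+1).
\]
Thus $|(\hat x,x_{n+1})|\le CC_*W\le R_1$ on $[T,T+1)$ if $H$ is large. We may therefore use \eqref{acc} along $(\hat x,x_{n+1})$, and Lemma~\ref{comp}(i) gives $|x-\hat x|\le CW$ on $[T,T+1]$. Consequently,
\[
\zeta(T+1)\le e^{-1/2}\zeta(T)+C'W,\qquad |X|\le CC_*W\quad\text{on }[T,T+1),
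\]
with $C'$ independent of $C_*$ and $H$. Choose $C_*\ge3C'$ large enough to cover $\zeta(T_0)$, and then choose $H$ large. Both hypotheses pass from $T$ to $T+1$. Hence $X\in Q$ at all times, which proves \eqref{ub}.

\emph{The tracking error.} The list of models is finite. So for all large $T$, the selected model is one that is selected at arbitrarily late times. Such a model satisfies \eqref{fit} for almost every $t\ge0$. Lemma~\ref{comp}(i) then gives $|x-\hat x|\le C\Lambda(d_M+\delta)$ on $[T,T+1]$, and Lemma~\ref{fb} gives
\[
\zeta(t)\le e^{-(t-T)/2}\zeta(T)+\varepsilon/8+C\Lambda(d_M+\delta)\qquad(T\le t\le T+1).
\]
Since $1+(1-e^{-1/2})^{-1}<4$ and $\Lambda\delta=\varepsilon/H$, it follows that
\[
\limsup_{t\to\infty}\zeta(t)\le\varepsilon/2+C\varepsilon/H+C\Lambda d_M .
\]
As $|y-y_d|\le\zeta$, this proves \eqref{tr} for large $H$.

If $f$ is known, start Step $m+1$ at $T_0=\tau$ with $F=f$. The same estimates hold with $W=\Lambda$ and $\delta=0$, and no restriction on $|X|$ is needed.
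\end{proof}

\subsection{Constraints that cannot be kept}
\begin{theorem}\label{lower}
For every $\alpha\in(0,\rho)$ there is $\tau_0$, depending only on the data and $\alpha$, such that for $\tau\ge\tau_0$ every feasible vector satisfies
\[
k_{ci}\ge e^{\kappa_i\alpha\tau}\qquad(1\le i\le n+1).
\]
This holds even if the constraints are required only for $d=0$, $f(0)=0$ and $x(0)=\mathbf e_n$.
\end{theorem}

It suffices to prove $k_{ci}\ge ce^{\kappa_i\alpha\tau}$ for every $\alpha\in(\rho/2,\rho)$ and all large $\tau$, because the constant is absorbed by lowering the rate slightly. Fix such an $\alpha$.

Let $A'$ be obtained from $A$ by subtracting $2\eta$ from the entries $(n,l)$ with $l\in S$ and $l\le n$. Choose $\eta>0$ so small that $2\eta<a_{nl}$ for $l\in S$, that $2\eta<a_{n,n+1}-g_0$, and that the Perron root $\rho'$ of $A'$ exceeds $\alpha$. Let $\mathcal P\subset\F$ consist of the plants
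\begin{equation}\label{test}
f_i=\sum_la_{il}x_l\quad(i<n),\qquad
f_n=\sum_la_{nl}x_l+\sum_{l\in S}\big(\phi_l(x_l)-\eta x_l\big),
\end{equation}
where each $\phi_l$ is smooth, $\phi_l(0)=0$ and $|\phi_l'|\le\eta$. Their Jacobians with respect to $x$ lie between $A'$ and $A$.

Take $d=0$ and $x(0)=\mathbf e_n$, and fix a controller that keeps the constraints for every plant in $\mathcal P$. Define the closed-loop envelopes
\[
M_l(t)=\max\Big\{1,\ \sup_{\mathcal P}\|x_l\|_{L^\infty(0,t)}\Big\},\qquad
V(t)=\sup_{\mathcal P}\ \sup_{I}\int_I|x_1|\,d\sigma ,
\]
where $I$ ranges over the subintervals of $[0,t]$ of length at most $1$. Put $M_l(t)=1$ for $t\le0$. We have $V\le k_{c1}$, and only $M_{n+1}$ can be infinite.

The first lemma shows that an excursion beyond the range explored about one delay earlier forces a large output for some plant.

\begin{lemma}\label{hide}
There is $h\ge2$, depending only on the data and $\alpha$, such that for $\tau\ge2h$ we have $V(h)\ge e^{\alpha h}>4$ and
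\begin{equation}\label{area}
\int_0^t\big(|x_l|-2M_l(t+h-\tau)\big)_+d\sigma\le\tfrac12e^{-\alpha h}V(t+h)
\end{equation}
for every $l\in S$, every $t>0$ and every plant in $\mathcal P$.
\end{lemma}
\begin{proof}
Let $R=M_l(t+h-\tau)$, which we may assume finite. Take a smooth $\chi:\R\to[0,1]$ that is zero on $[-R,R]$ and one outside $(-2R,2R)$. Define
\[
\phi^\pm(v)=\int_0^v\big[(1-\chi(\sigma))\phi_l'(\sigma)\pm\eta\chi(\sigma)\operatorname{sgn}\sigma\big]d\sigma .
\]
Replacing $\phi_l$ by $\phi^\pm$ gives two plants in $\mathcal P$, with closed-loop states $x^\pm$. The functions $\phi^\pm$ equal $\phi_l$ on $[-R,R]$, and
\[
\phi^-\le\phi_l\le\phi^+,\qquad \phi^+(v)-\phi^-(v)\ge2\eta(|v|-2R)_+ .
\]
If $t+h>\tau$, the three closed loops coincide on $[0,t+h-\tau]$ by uniqueness. By causality, their plant inputs then coincide on $[0,t+h]$. If $t+h\le\tau$, these inputs are all zero before $t+h$. In either case, almost everywhere on $[0,t+h]$,
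\begin{align*}
\tfrac{d}{d\sigma}(x^+-x)&=\Pi^+(\sigma)(x^+-x)+\mathbf e_n(\phi^+-\phi_l)(x_l),\\
\tfrac{d}{d\sigma}(x-x^-)&=\Pi^-(\sigma)(x-x^-)+\mathbf e_n(\phi_l-\phi^-)(x_l),
\end{align*}
where $\Pi^\pm\ge A'$ are averaged Jacobians of the modified plants. Both forcing terms are nonnegative and are evaluated along the original trajectory. Apply Lemma~\ref{comp}(ii) to both equations and add. For $t'\in[t+h-1,t+h]$, this gives
\[
x_1^+(t')-x_1^-(t')\ge ce^{\rho'(h-1)}\int_0^t(|x_l|-2R)_+d\sigma .
\]
The integral of the left side over these $t'$ is at most $2V(t+h)$. Since $\rho'>\alpha$ and $c$ is independent of $h$, \eqref{area} follows for large $h$.

On $[0,h]$ the plant input vanishes. Since $f(0)=0$, Lemma~\ref{comp}(ii) also gives $V(h)\ge ce^{\rho'(h-1)}$. For large $h$ this is at least $e^{\alpha h}>4$.
\end{proof}

The second lemma shows that a rapid change of one state forces each later variable to be large, even after an excess of small area has been discarded.

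\begin{lemma}\label{interp}
There are $\mu_0,c>0$ with the following property. Let $l<i\le n+1$, $t\ge1$, $B>0$, $R\ge0$ and $0<\mu\le\mu_0$. Suppose that a trajectory of a plant in $\mathcal P$ satisfies the following on $[0,t]$:
\begin{enumerate}
\item[(a)] $|x_l|\le B$, and the integral of $|x_1|$ over every unit interval is at most $B$;
\item[(b)] $x_l$ changes by $B/4$ over some interval of length at most $4\mu$;
\item[(c)] $\int_0^t(|x_i|-R)_+\,d\sigma\le\mu B$.
\end{enumerate}
Then $R\ge cB\mu^{-(i-l)}$.
\end{lemma}
\begin{proof}
If $l\ge2$, then $\bar x_{l-1}$ obeys a fixed linear system with input $x_l$. This system is observable from $x_1$, because its superdiagonal entries are nonzero. Hence the $L^1$ norm of its free output over a unit interval is a norm of the initial state. Variation of constants and (a) give $|\bar x_l|\le CB$ on $[0,t]$. For $l=1$ this bound is part of (a).

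If $i=l+1$, integrate $|\dot x_l|\le C(B+|x_i|)$ over the interval in (b). By (c), $B/4\le C\mu(B+R)$. The claim follows for small $\mu_0$.

Now let $k=i-l\ge2$ and $v=x_l$. The first $n-1$ equations in \eqref{test} are linear. So for $1\le q<k$, the derivative $v^{(q)}$ is a fixed linear combination of $x_1,\dots,x_{l+q}$ with a positive coefficient on $x_{l+q}$. It follows that $v^{(k-1)}$ is absolutely continuous and that
\[
|v^{(k)}|\le C|\bar x_i|\le C\Big(|x_i|+B+\sum_{q=1}^{k-1}|v^{(q)}|\Big).
\]
For $0<\ell\le1$, put $N=\sum_{q=1}^{k-1}\ell^q\|v^{(q)}\|_{L^\infty(0,t)}$. On each interval $I\subset[0,t]$ of length $\ell$, use Taylor's formula and the equivalence of norms on polynomials of degree less than $k$. Together with (c), this gives
\[
N\le C\Big(B+\ell^{k-1}\sup_I\int_I|v^{(k)}|\,d\sigma\Big)\le C\big(B+\ell^kR+\ell N\big).
\]
For all sufficiently small $\ell$, therefore, $N\le C_1(B+\ell^kR)$ with a fixed $C_1$. By (b), $N\ge\ell B/(16\mu)$. The choice $\ell=32C_1\mu$ is allowed when $\mu_0$ is small, and it yields $\ell^kR\ge B$.
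\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Throughout, $\tau$ is larger than a threshold that depends only on the data and $\alpha$.

\emph{Growth of the output.} Let $k_0$ be the least integer $k\ge1$ with
\[
V(kh)<4M_1(kh+h-\tau).
\]
For $k<k_0$, take $l=1$ and $t=kh$ in \eqref{area}. The supremum of the left side over $\mathcal P$ is at least $V(kh)-2M_1(kh+h-\tau)\ge V(kh)/2$. Hence $V(kh+h)\ge e^{\alpha h}V(kh)$. Since $V$ is bounded, $k_0$ is finite. With $t_0=k_0h$ and $V_0=V(t_0)$, we obtain
\begin{equation}\label{grow}
V_0\ge e^{\alpha t_0},\qquad V(t)\le V_0e^{\alpha(t+h-t_0)}\quad(0<t\le t_0).
\end{equation}

We now work backward from $t_0$. For integers $p\ge1$, put
\[
t_p=t_0-p(\tau-h),\qquad G=e^{\alpha(\tau-h)},\qquad J_p=e^{\alpha h}V_0G^{-p}.
\]
Note that $t_p+h\le t_0$ and $t_p+h-\tau=t_{p+1}$. Whenever $t_p>0$, \eqref{area} and \eqref{grow} give
\begin{equation}\label{budget}
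J_p\ge e^{\alpha t_p},\qquad V(t_p)\le J_p,\qquad
\int_0^{t_p}\big(|x_l|-2M_l(t_{p+1})\big)_+d\sigma\le J_p
\end{equation}
for every $l\in S$ and every plant in $\mathcal P$.

\emph{The cascade.} We show by induction that for each $r\le m$ there are a constant $c_r>0$ and an integer $p\ge1$ with
\begin{equation}\label{H}
t_p>0,\qquad M_{s_r}(t_p)\ge c_rJ_pG^{\nu_r}.
\end{equation}
The definition of $k_0$ gives $M_1(t_1)>V_0/4>1$, so $t_1>0$. Thus \eqref{H} holds for $r=p=1$, with $c_1=e^{-\alpha h}/4$.

Suppose that \eqref{H} holds for $r$, and let $p=p_r$ be the \emph{largest} integer for which it holds. We first claim that
\begin{equation}\label{late}
t_{p_r}>\tau .
\end{equation}
Otherwise the plant input vanishes before $t_p$, and $M_{s_r}(t_p)\le Ce^{\rho t_p}$. By \eqref{budget} and \eqref{H}, this gives $c_rG\le Ce^{(\rho-\alpha)\tau}$. That is false for large $\tau$, since $\alpha>\rho/2$.

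Next we prove that
\begin{equation}\label{each}
k_{ci}\ge cJ_{p_r}G^{(i-s_r+1)\nu_r}\qquad(s_r\le i\le n+1).
\end{equation}
For $i=s_r$ this follows from \eqref{H}, whose right side exceeds $1$. If $s_r=n+1$, then $r=m$ and nothing more is needed. So let $l=s_r\le n$, and put
\[
B=M_l(t_p)<\infty,\qquad \mu=J_p/B\le c_r^{-1}G^{-\nu_r}.
\]
By \eqref{late}, $t_{p+1}>0$. The maximality of $p$ therefore gives
\[
1\le M_l(t_{p+1})<c_rJ_{p+1}G^{\nu_r}\le B/G\le B/8 .
\]
Choose a plant for which $|x_l|$ exceeds $3B/4$ somewhere in $[0,t_p]$. Since $|x_l(0)|\le1$, there is an interval $I\subset[0,t_p]$ on which $|x_l|$ passes from $B/2$ to $3B/4$ without falling below $B/2$. The integrand in \eqref{budget} is at least $B/4$ on $I$, so $I$ has length at most $4\mu$. Also $V(t_p)\le J_p\le B$, and $\mu\le\mu_0$ for large $\tau$.

Thus (a) and (b) of Lemma~\ref{interp} hold with $t=t_p$. For $i>l$, every $R$ that satisfies (c) must obey
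\begin{equation}\label{R}
R\ge cB\mu^{-(i-l)}=cJ_p\mu^{-(i-l+1)}\ge cJ_pG^{(i-l+1)\nu_r}.
\end{equation}
This is also true for $R=\infty$. The choice $R=k_{ci}$ makes the integral in (c) zero, and proves \eqref{each}.

If $r<m$, take $i=s_{r+1}$ and $R=2M_i(t_{p+1})$. Condition (c) holds by \eqref{budget}, since $\mu B=J_p$. Using $J_p=GJ_{p+1}$ and \eqref{nu}, inequality \eqref{R} becomes
\[
M_{s_{r+1}}(t_{p+1})\ge c_{r+1}J_{p+1}G^{\nu_{r+1}}.
\]
This is \eqref{H} for $r+1$. It also shows that $p_{r+1}\ge p_r+1$.

\emph{Counting the delays.} By the last inequality and \eqref{late},
\[
t_{p_r}\ge t_{p_m}+(m-r)(\tau-h)\ge(m+1-r)(\tau-h).
\]
Hence $J_{p_r}\ge G^{m+1-r}$ by \eqref{budget}. For $s_r\le i<s_{r+1}$ with $i\le n+1$, \eqref{each} and \eqref{kappa} now give $k_{ci}\ge cG^{\kappa_i}\ge ce^{\kappa_i\alpha\tau}$.
\end{proof}

The two theorems together give the exact exponents.

\begin{corollary}\label{main}
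Let $k_i^*(\tau)$ be the infimum of $k_{ci}$ over all feasible vectors for the class $\F$. Then
\[
\lim_{\tau\to\infty}\frac{\ln k_i^*(\tau)}{\rho\tau}=\kappa_i\qquad(1\le i\le n+1).
\]
One family of controllers attains all these limits. In particular, widening some constraints cannot lower the exponent of another.
\end{corollary}

\begin{remark}
The number $\eta$ in \eqref{test} may be taken arbitrarily small. Theorem~\ref{lower} therefore remains true if the controller is told that the Jacobian of $f$ lies within any fixed positive distance of $(a_{il})$. Only $\tau_0$ changes. A prior model of fixed accuracy, fuzzy or otherwise, does not lower the worst-case exponents.
\end{remark}

\begin{remark}\label{floor}
The disturbance term in \eqref{tr} cannot be removed. Take the linear plant $f_i=\sum_la_{il}x_l$, and let $d=\pm d_M\mathbf e_n$ on each interval $[k\tau,(k+1)\tau)$. The plant input on that interval does not depend on the sign chosen there. The two possible outputs at its end differ by $2d_M\int_0^\tau[e^{At}]_{1n}\,dt$. Choosing the worse sign each time gives, for every controller,
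\[
\limsup_{t\to\infty}|y-y_d|\ge d_M\int_0^\tau[e^{At}]_{1n}\,dt .
\]
The right side is at least $ce^{\rho\tau}d_M$ for $\tau\ge2$. So the arbitrarily small error asserted in \cite{WW} on the basis of the Pad\'e model cannot be guaranteed for the delayed plant under disturbances.
\end{remark}

\section{Illustrative Example}
Take $n=2$, $g_0=1/2$, and $a_{il}=1$ for $l\le i+1$. Then $\rho=2$. The table lists the exponents \eqref{kappa}. An entry $\kappa$ means that the smallest feasible constraint is $e^{(2\kappa+o(1))\tau}$.
\begin{center}
\begin{tabular}{llccc}
\hline
Arguments of the unknown part & $S$ & $x_1$ & $x_2$ & $u$\\
\hline
output & $\{1\}$ & 2 & 3 & 4\\
output and input & $\{1,3\}$ & 3 & 4 & 5\\
both states & $\{1,2\}$ & 3 & 4 & 7\\
both states and input & $\{1,2,3\}$ & 4 & 5 & 8\\
\hline
\end{tabular}
\end{center}
For a known plant, exponent $1$ suffices in every column. Each additional argument of the unknown part raises the output exponent by one. The other exponents also depend on which arguments are present, as the two middle rows show.

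For general $n$, uncertainty in the output alone gives $\kappa_i=i+1$. Uncertainty in all states, with a known input gain, gives $\kappa_i=2^i+n-i$. The fully unknown pure-feedback plant gives $\kappa_i=2^i+n+1-i$.

\section{Conclusion}
For pure-feedback systems with known global derivative bounds, a known input delay and exact state measurements, we have found the exponential rate at which each feasible constraint must grow with the delay. Every delay can be handled without a Pad\'e approximation. For a fully unknown plant, however, the exponent grows like $2^i$ along the state vector, whereas exponent $1$ suffices for a known plant. Any feasibility check that is valid over these classes must respect the lower bounds, whatever design it accompanies.

The controller is an existence construction: it uses a very large list of models and relies on noise-free measurements. The upper and lower bounds also leave a factor $e^{o(\tau)}$ undetermined. That factor and the effect of measurement noise are not settled here.

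\end{document}
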